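\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\R}{\mathrel{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\pts}{\operatorname{pts}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\Up}{\operatorname{Up}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\CPL}{\mathsf{CPL}}
\newcommand{\TPL}{\mathsf{TPL}}
\newcommand{\PDL}{\mathsf{PDL}}
\newcommand{\Lg}{\mathsf{L}}
\newcommand{\cc}[1]{\mathsf{#1}}
\newcommand{\pr}[1]{\textnormal{\textsc{#1}}}
\newcommand{\para}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\problemdef}[3]{%
\begin{center}
\begin{tabular}{lp{10.5cm}}\toprule
\textsf{\bfseries Problem:}& #1\\\midrule
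\textsf{\bfseries Input:}& #2.\\
\textsf{\bfseries Question:}& #3?\\\bottomrule
\end{tabular}
\end{center}}

\title{On the Complexity of Recognising Cumulative and\\ Preferential Reasoning in Propositional Team Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how hard it is to tell whether a finite relational model is cumulative, and whether a preferential model could replace it.
For explicitly given models, deciding whether an equivalent preferential model exists is $\cc{coNP}$-complete for propositional dependence logic and for classical logic.
For propositional logic with team semantics it is $\cc{PSPACE}$-complete, even if each state carries one team of at most two valuations, and the smallest equivalent preferential model can be exponential in the number of valuations used.
Cumulativity is $\cc{coNP}$-complete for all three logics, whereas strong cumulativity is decidable in quasi-polynomial time.
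For models given by circuits that output labels as lists, we obtain completeness results for all these problems.
\end{abstract}

\section{Introduction}

Agents often draw conclusions that further information may overturn.
Team-based non-monotonic logics describe such reasoning about collections of objects, for instance the rows of a database.
In the approach of Kraus, Lehmann and Magidor (KLM)~\cite{KLM}, the agent has a set of labelled states with a preference relation, and $\varphi\nm\psi$ holds if the minimal states satisfying $\varphi$ also satisfy $\psi$.
A \emph{cumulative} model only has to meet a smoothness condition.
In a \emph{preferential} model, the preference is also a strict partial order and each state carries one interpretation.

Sauerwald, Meier and Kontinen~\cite{SMK} introduced preferential models for team semantics.
The same authors then proved representation theorems for cumulative models~\cite{KMS} and studied entailment from a given cumulative model~\cite{SKM}.
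Their bounds for cumulative models coincide with those for preferential ones.
For explicit models, entailment is in $\cc P$ without dependence atoms, and it is $\cc{NP}$-hard and in $\Theta^p_2$ with them.

These entailment problems take for granted that the input model is cumulative, although smoothness is a condition on all formulas.
Moreover, the known bounds show no computational difference between the two kinds of model.
We therefore ask: \emph{given a model, how hard is it to tell whether it is cumulative, and whether a preferential model yields the same entailments?}
To our knowledge, this has not been studied, even for classical logic.

The closest results concern other structures.
G\"artner and Thomas~\cite{GT} show that recognising unique sink orientations given by circuits is $\cc{coNP}$-complete, and that recognising acyclic ones is $\cc{PSPACE}$-complete.
Goldsmith et al.~\cite{GLTW} prove that consistency of CP-nets is $\cc{PSPACE}$-complete, and we borrow their use of a counter and a reset step.
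In both cases, the input describes an exponentially large directed graph.
Our $\cc{PSPACE}$-hardness holds for preference relations that are listed edge by edge.

\para{Contributions.}
We consider classical propositional logic ($\CPL$), propositional logic with team semantics ($\TPL$) and propositional dependence logic ($\PDL$).
For finite, explicitly given models we prove the following.
\begin{enumerate}
\item Deciding whether a cumulative model has an equivalent preferential model is $\cc{PSPACE}$-complete for $\TPL$, but $\cc{coNP}$-complete for $\PDL$ and $\CPL$.
Deciding KLM's rule (Loop) is $\cc{PSPACE}$-complete for all three logics.
\item Some $\TPL$-models with $O(n^2)$ states have an equivalent preferential model, but none with fewer than $2^n$ states.
Others violate (Loop), but only in instances with more than $2^n$ premises.
\item Cumulativity is $\cc{coNP}$-complete.
With one team per state, it stays $\cc{coNP}$-complete for $\TPL$ and becomes $\cc P$-complete for $\PDL$.
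\item Strong cumulativity is decidable in quasi-polynomial time.
We leave open whether it is in $\cc P$.
\end{enumerate}
Table~\ref{tab} also lists the succinct versions.
In items 1 and 3, adding dependence atoms lowers the complexity, which is the opposite of their effect on entailment.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Problem}&\textbf{Complexity}&\textbf{Result}\\\midrule
$\pr{Cuml}(\Lg)$&$\cc{coNP}$-complete&Thm.~\ref{thm:cuml}\\
$\pr{Cuml}(\PDL)$, one team per state&$\cc P$-complete&Thm.~\ref{thm:single}\\
$\pr{Strong}(\Lg)$&in quasi-polynomial time&Thm.~\ref{thm:strong}\\
$\pr{Pref}(\PDL)$, $\pr{Pref}(\CPL)$&$\cc{coNP}$-complete&Thm.~\ref{thm:pdl}\\
$\pr{Pref}(\TPL)$, $\pr{Loop}(\Lg)$&$\cc{PSPACE}$-complete&Thm.~\ref{thm:main}\\\midrule
$\pr{SuccCuml}(\Lg)$&$\cc{coNEXP}$-complete&Thm.~\ref{thm:cuml}\\
$\pr{SuccStrong}(\Lg)$&$\Pi^p_2$-complete&Thm.~\ref{thm:strong}\\
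$\pr{SuccPref}(\PDL)$, $\pr{SuccPref}(\CPL)$&$\cc{coNEXP}$-complete&Thm.~\ref{thm:pdl}\\
$\pr{SuccPref}(\TPL)$, $\pr{SuccLoop}(\Lg)$&$\cc{EXPSPACE}$-complete&Thm.~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Complexity of the recognition problems, for $\Lg\in\{\CPL,\TPL,\PDL\}$. The prefix \pr{Succ} refers to the circuit representation of Definition~\ref{def:succ}.}
\label{tab}
\end{table}

\section{Preliminaries}

\para{The Logics.}
Let $N$ be a finite non-empty set of variables.
Formulas of $\CPL$ and $\TPL$ are built from literals over $N$, $\bot$ and $\top$ with $\wedge$ and $\vee$.
Formulas of $\PDL$ may also contain dependence atoms ${=}(\vec p,q)$.
The \emph{interpretations} of $\CPL$ are the valuations $v\colon N\to\{0,1\}$.
Those of $\TPL$ and $\PDL$ are the \emph{teams}, that is, the sets of valuations.

A team $T$ satisfies a literal, $\bot$ or $\top$ if all its members do, and it satisfies $\varphi\wedge\psi$ if it satisfies both conjuncts.
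It satisfies $\varphi\vee\psi$ if $T=T_1\cup T_2$ with $T_1\models\varphi$ and $T_2\models\psi$.
It satisfies ${=}(\vec p,q)$ if any two of its members that agree on $\vec p$ agree on $q$.

\begin{proposition}[see \cite{YV}]\label{prop:yv}
A team satisfies a $\TPL$-formula if and only if all its members satisfy it classically.
A family of teams over $N$ is defined by a $\PDL$-formula over $N$ if and only if it contains the empty team and is closed under subteams.
\end{proposition}

\para{Points and Contexts.}
The following terms let us treat the three logics together.
For $\CPL$ and $\TPL$, the \emph{points} are the valuations, ordered by equality.
For $\PDL$, they are the non-empty teams, ordered by inclusion.
A \emph{context} is a downward closed, possibly empty, set of points.
A set of points \emph{generates} its downward closure.

Let $[\varphi]$ be the set of points that satisfy $\varphi$.
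For an interpretation $\omega$, let $\pts(\omega)$ be $\{\omega\}$ in $\CPL$, $\omega$ in $\TPL$, and $\{\omega\}\setminus\{\emptyset\}$ in $\PDL$.
By Proposition~\ref{prop:yv}, the sets $[\varphi]$ are exactly the contexts, and
\[\omega\models\varphi\iff\pts(\omega)\subseteq[\varphi].\]

\para{Complexity.}
Hardness refers to polynomial-time many-one reductions, and to logspace reductions in the case of $\cc P$.
We use Savitch's theorem and three standard complete problems~\cite{Pap}.
The monotone circuit value problem is $\cc P$-complete.
Truth of $\forall\vec x\,\exists\vec y\,\theta$ for propositional $\theta$ is $\Pi^p_2$-complete.
The problem \pr{Succinct 3Sat}, in which a circuit computes each clause from its index, is $\cc{NEXP}$-complete.

\section{Cumulative and Preferential Reasoning}

\para{Relational Models.}
We use the definitions of~\cite{SMK,SKM}.
A \emph{relational model} $\M=\langle\St,\ell,R\rangle$ has a set $\St$ of states, a labelling $\ell$ of states by sets of interpretations, and a binary relation $R$ on $\St$.
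If $s\R t$, we call $s$ a \emph{predecessor} of $t$.
A state is \emph{minimal} in $D\subseteq\St$ if it lies in $D$ and has no predecessor in $D$.
The set $D$ is \emph{smooth} if each of its non-minimal states has a predecessor that is minimal in $D$.

Let $a_s$ be the context generated by $\bigcup_{\omega\in\ell(s)}\pts(\omega)$.
For a context $X$, put
\[
\St(X)=\{s\mid a_s\subseteq X\},\qquad
\mu(X)=\min(\St(X),R),\qquad
C(X)=\bigcup_{s\in\mu(X)}a_s .
\]
Thus $\St([\varphi])$ consists of the states all of whose interpretations satisfy $\varphi$, and $C(X)\subseteq X$.
The entailment relation of $\M$ is given by
\[\varphi\nm_\M\psi\iff C([\varphi])\subseteq[\psi].\]
Two models for the same logic and the same $N$ are \emph{equivalent} if they have the same entailment relation.
As every context is definable, this means that they have the same operator $C$.

\begin{definition}
A relational model is \emph{cumulative} if every $\St(X)$ is smooth.
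A cumulative model is
\begin{itemize}
\item \emph{strong} if $R$ is asymmetric and every $\mu(X)$ has exactly one element,
\item \emph{ordered} if $R$ is a strict partial order,
\item \emph{preferential} if it is ordered and every label consists of one interpretation.
\end{itemize}
An entailment relation is \emph{preferential} if it is the relation of a, possibly infinite, preferential model.
\end{definition}

A finite model whose relation is a strict partial order is always cumulative.

\begin{lemma}\label{lem:cum}
In a cumulative model, $C(X)\subseteq Y\subseteq X$ implies $C(Y)=C(X)$.
\end{lemma}
\begin{proof}
We have $\mu(X)\subseteq\St(Y)\subseteq\St(X)$, so $\mu(X)\subseteq\mu(Y)$.
By smoothness, every other state of $\St(Y)$ has a predecessor in $\mu(X)$.
Hence $\mu(Y)=\mu(X)$.
\end{proof}

\para{The Loop Rule.}
KLM consider the following rule for each number $k$ of premises:
\[
\frac{\varphi_0\nm\varphi_1\quad\varphi_1\nm\varphi_2\quad\cdots\quad\varphi_{k-1}\nm\varphi_0}{\varphi_0\nm\varphi_{k-1}}\tag{Loop}
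\]
Write $X\leadsto Y$ if $C(X)\subseteq Y$.
A \emph{violation of length $k$} is a cycle $X_0\leadsto\dots\leadsto X_{k-1}\leadsto X_0$ on which $C$ is not constant.
A \emph{strict chain of length $m$} is a sequence $X_0\leadsto\dots\leadsto X_m$ with $C(X_j)\ne C(X_{j+1})$ for all $j<m$.

A cumulative model satisfies (Loop) with $k$ premises exactly if it has no violation of length $k$.
Indeed, if $C$ is constant on a cycle, then $C(X_0)\subseteq X_{k-1}$.
Conversely, applying the rule to all rotations of a cycle gives $X_{j+1}\leadsto X_j$ for all $j$.
Then $C(X_j)=C(X_j\cap X_{j+1})=C(X_{j+1})$ by Lemma~\ref{lem:cum}.

\begin{lemma}\label{lem:chain}
An ordered model satisfies \textup{(Loop)}.
If it has a strict chain of length $m$, then it has at least $m$ states.
\end{lemma}
\begin{proof}
Let $\Up(X)$ consist of $\mu(X)$ and all states with a predecessor in $\mu(X)$.
By transitivity, the minimal states of $\Up(X)$ are those of $\mu(X)$, so $\Up(X)$ determines $C(X)$.
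If $X\leadsto Y$, then $\mu(X)\subseteq\St(Y)\subseteq\Up(Y)$ by smoothness, and so $\Up(X)\subseteq\Up(Y)$ by transitivity.
Thus $\Up$ is constant on every cycle, and it grows at every step of a strict chain.
\end{proof}

\para{Preferential Entailment Relations.}
The next proposition transfers KLM's representation theorems for the systems CL and P~\cite{KLM} to contexts.
The constructions are theirs.
We include a proof because KLM work with classical negation, which $\PDL$ lacks.

\begin{proposition}\label{prop:char}
Let $\M$ be a cumulative model.
\begin{enumerate}
\item For $\TPL$, the relation $\nm_\M$ is preferential if and only if it satisfies \textup{(Loop)}.
\item For $\PDL$ and $\CPL$, it is preferential if and only if all contexts $X,Y$ satisfy
\[C(X\cup Y)\subseteq C(X)\cup C(Y).\tag{$\cup$}\]
\end{enumerate}
\end{proposition}
\begin{proof}
For item 1, necessity is Lemma~\ref{lem:chain}.
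For sufficiency, take the values of $C$ as states, and label each value $A$ by the single team $A$.
Let $B\prec A$ if $B\ne A$ and there is a $\leadsto$-path from $A$ to $B$.
Lemma~\ref{lem:cum} gives $C(A)=A$ for every state $A$.
As there is no violation, $\prec$ is therefore a strict partial order.
Every state $A\subseteq X$ satisfies $A\leadsto X\leadsto C(X)$, so $C(X)$ is the only minimal state contained in $X$.
Hence the new model has the operator $C$.

For item 2, an interpretation has at most one point.
So a preferential model satisfies $\St(X\cup Y)=\St(X)\cup\St(Y)$.
This gives $\mu(X\cup Y)\subseteq\mu(X)\cup\mu(Y)$, and thus ($\cup$).

Conversely, assume ($\cup$), and write $X\le Y$ if $C(X\cup Y)\subseteq X$.
We need two facts.

(i) \emph{If $X\le Y\le Z$, then $X\le Y\cup Z$ and $X\le Z$.}
By ($\cup$), we have
\[C(X\cup Y\cup Z)\subseteq C(X\cup Y)\cup C(Y\cup Z)\subseteq X\cup Y.\]
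Lemma~\ref{lem:cum} yields first $C(X\cup Y\cup Z)=C(X\cup Y)\subseteq X$, and then $C(X\cup Z)=C(X\cup Y\cup Z)$.

(ii) \emph{If $t$ is a maximal point of $C(X)$, $X\le Y$ and $t\in Y$, then $t\in C(Y)$.}
The set $Z=C(X)\setminus\{t\}$ is a context, and $C(X\cup Y)=C(X)\subseteq Y\cup Z\subseteq X\cup Y$.
Hence $C(X)=C(Y\cup Z)\subseteq C(Y)\cup Z$.

Take as states the pairs $(t,X)$ in which $t$ is a maximal point of $C(X)$, with label $\{t\}$.
Let $(t,X)\prec(t',Y)$ if $X\le Y$ and $t\notin Y$.
This relation is irreflexive.
If $(t,X)\prec(t',Y)\prec(t'',Z)$, then $X\le Z$ by (i).
Moreover $t\notin Z$, since otherwise (i) and (ii) give $t\in C(Y\cup Z)\subseteq Y$.
So we have a finite preferential model.

We compute its operator at a context $Y$.
For each maximal point $t$ of $C(Y)$, the state $(t,Y)$ is minimal among the states with a label in $Y$.
Now let $(t,X)$ be any such minimal state.
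If $X\not\le Y$, then some maximal point $t'$ of $C(X\cup Y)$ lies in $Y\setminus X$, and $(t',X\cup Y)\prec(t,X)$ contradicts minimality.
So $X\le Y$, and $t\in C(Y)$ by (ii).
Hence the operator is $C$.
\end{proof}

\para{Representing Models.}
An \emph{explicit} model lists its states, its labels and the pairs in $R$, with each team given as a list of valuations.
A point is \emph{listed} if it belongs to $\pts(\omega)$ for some $\omega$ in a label.
Let $X^\circ$ be the context generated by the listed points in $X$.
Then $\St(X^\circ)=\St(X)$ and $(X\cup Y)^\circ=X^\circ\cup Y^\circ$, and $X\leadsto Y$ is equivalent to $X^\circ\leadsto Y^\circ$.
All conditions above may therefore be checked on the contexts $X^\circ$ alone.
We store these by their generators, so that inclusion, $\St(X)$, $\mu(X)$ and $C(X)$ are computable in polynomial time.

Circuit representations of models were introduced in~\cite{SMK,SKM}.
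We use the following version, which fixes the output format of the labelling circuit.

\begin{definition}\label{def:succ}
A \emph{succinct} model consists of two circuits.
On input $s\in\{0,1\}^m$, the first reports whether $s$ is a state and, if so, outputs $\ell(s)$ as an explicit, padded list.
The second decides $s\R t$ for states $s,t$.
The prefix \pr{Succ} denotes the version of a problem with succinct input.
\end{definition}

A succinct model can be made explicit in exponential time.
So upper bounds of $\cc{coNP}$ and $\cc{PSPACE}$ give upper bounds of $\cc{coNEXP}$ and $\cc{EXPSPACE}$ for the succinct versions.

Most of our lower bounds use \emph{set models}.
A set model has a finite set $U$, states $s$ with sets $a_s\subseteq U$, and a relation $R$.
Its \emph{width} is $\max_s|a_s|$.
Encode the elements of $U$ as distinct valuations, and let $\ell(s)$ be
\[a_s\ \text{ for }\CPL,\qquad\{a_s\}\ \text{ for }\TPL,\qquad\{\{u\}\mid u\in a_s\}\ \text{ for }\PDL.\]
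For $\PDL$, we identify $u$ with $\{u\}$.
In each logic, the contexts that matter are then the subsets $X\subseteq U$, and $\St(X)=\{s\mid a_s\subseteq X\}$.
One set model thus serves all three logics.

\section{Complexity of Recognising Cumulative Models}

From now on, $\Lg$ is any of $\CPL$, $\TPL$ and $\PDL$.
We begin with the assumption that the entailment problems of~\cite{SKM} make about their input.

\problemdef{$\pr{Cuml}(\Lg)$}{An explicit relational model $\M$ for $\Lg$}{Is $\M$ cumulative}

\begin{theorem}\label{thm:cuml}
$\pr{Cuml}(\Lg)$ is $\cc{coNP}$-complete, and $\pr{SuccCuml}(\Lg)$ is $\cc{coNEXP}$-complete.
For $\TPL$, this holds even if every label is one team of at most two valuations.
\end{theorem}
\begin{proof}
To refute cumulativity, guess a context $X^\circ$ and check that $\St(X^\circ)$ is not smooth.

For hardness, let $F$ be a 3CNF with at least one clause, and let $\Lit$ be the set of literals over its variables.
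We define a set model of width two on $U=\Lit\cup\{z\}$ with the following states:
\begin{itemize}
\item each literal $\lambda$, with set $\{\lambda\}$;
\item a \emph{conflict state} with set $\{x,\neg x\}$ for each variable $x$;
\item each clause $c$, and one further state $g$, all with set $\{z\}$.
\end{itemize}
Every conflict state is a predecessor of every non-conflict state.
Further, $\lambda\R c$ if $\lambda$ occurs in $c$, and $c\R g$ for all clauses $c$.

If $X$ contains complementary literals, the conflict states make $\St(X)$ smooth.
Otherwise the literals in $X$ are minimal, so each clause in $\St(X)$ is minimal or has a minimal predecessor.
Smoothness can then fail only at $g$.
It does so exactly if $z\in X$ and no clause is minimal, that is, if $z\in X$ and $X$ meets every clause.
Hence the model is cumulative if and only if $F$ is unsatisfiable.

If a circuit computes the clauses of $F$, we can build circuits for this model in polynomial time.
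This gives the succinct lower bound.
\end{proof}

For $\PDL$, this reduction puts two teams into the label of a conflict state.
Unless $\cc P=\cc{NP}$, one team does not suffice.

\begin{theorem}\label{thm:single}
Restricted to models in which every label is one team, $\pr{Cuml}(\PDL)$ is $\cc P$-complete.
\end{theorem}
\begin{proof}
Let $\ell(t)=\{T_t\}$.
Call $D\subseteq\St$ \emph{closed} if $t\in D$ and $T_{t'}\subseteq T_t$ imply $t'\in D$.
Every $\St(X)$ is closed, and every non-empty closed set $D$ equals $\St(\bigcup_{t\in D}a_t)$.

Fix a state $s$.
A closed set $D$ is \emph{$s$-blocking} if every predecessor of $s$ in $D$ itself has a predecessor in $D$.
Unions of $s$-blocking sets are $s$-blocking, so there is a greatest one, $D_s$.
The model fails to be cumulative exactly if, for some $s$, the set $D_s$ contains $s$ and a predecessor of $s$.

To compute $D_s$, start with $D=\St$.
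While some $t\in D$ with $t\R s$ has no predecessor in $D$, delete all states whose team includes $T_t$.
The set $D$ stays closed and always includes $D_s$, and it is $s$-blocking at the end.
This proves membership in $\cc P$.

For hardness, take a monotone circuit with output gate $o$, and encode its gates as distinct valuations.
Write each gate $g$ as $\bigwedge_{c\in K(g)}\bigvee c$, where $K(g)$ consists of sets of earlier gates.
True inputs have $K(g)=\emptyset$, and false inputs have $K(g)=\{\emptyset\}$.
The states are $t_g$ with team $\{g\}$, the pairs $(g,c)$ for $c\in K(g)$ with team $c$, and $s$ with team $\{o\}$.
Put $(g,c)\R t_g$ and $t_g\R s$.
Smoothness can fail only at $s$.

If $g$ is true, then $t_g\notin D_s$, by induction on $g$.
Indeed, each $c\in K(g)$ contains a true gate, so closedness excludes $(g,c)$ from $D_s$, and $t_g$ has no predecessor there.
If $o$ is true, closedness thus gives $s\notin D_s$, and the model is cumulative.
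If $o$ is false, the states whose teams contain only false gates form an $s$-blocking set containing $s$ and $t_o$.
Then the model is not cumulative.
\end{proof}

\para{Strong Models.}
Every cumulative model for $\Lg$ has an equivalent strong one~\cite{KLM,KMS}.
We now consider how to recognise this normal form.

\problemdef{$\pr{Strong}(\Lg)$}{An explicit relational model $\M$ for $\Lg$}{Is $\M$ a strong cumulative model}

A state $s$ \emph{beats} a set $D$ of states if $s\R d$ for all $d\in D\setminus\{s\}$.
It \emph{wins} $X$ if it lies in $\St(X)$ and beats $\St(X)$.
By the definitions, a model is strong if and only if $R$ is asymmetric and every context has a winner.
Winners are unique when $R$ is asymmetric.

Write $X_D=\bigcup_{d\in D}a_d$.
The next proof uses the halving argument for dominating sets in tournaments~\cite{MV}.

\begin{lemma}\label{lem:log}
Let $\M$ have $n$ states and an asymmetric relation.
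Then $\M$ is strong if and only if every $D\subseteq\St$ with $|D|\le2\log_2(n+1)$ is beaten by a state of $\St(X_D)$.
\end{lemma}
\begin{proof}
A winner of $X_D$ beats $D$, which gives one direction.
For the other, let $X$ have no winner.
Start with $W=\St(X)$ and $D=\emptyset$, and repeat the following while $W\ne\emptyset$.
By asymmetry, some $d\in W$ has at most $(|W|-1)/2$ predecessors in $W$.
Since $d$ does not win $X$, there is $d'\in\St(X)\setminus\{d\}$ for which $d\R d'$ fails.
Add $d$ and $d'$ to $D$, and replace $W$ by $\{s\in W\mid s\R d\}$.

Each round at least halves $|W|+1$, so $|D|\le2\log_2(n+1)$ at the end.
No state removed from $W$ in a round beats $\{d,d'\}$.
So no state of $\St(X)$ beats $D$.
As $X_D\subseteq X$, no state of $\St(X_D)$ does.
\end{proof}

\begin{theorem}\label{thm:strong}
$\pr{Strong}(\Lg)$ is decidable in time $|\M|^{O(\log|\M|)}$, and $\pr{SuccStrong}(\Lg)$ is $\Pi^p_2$-complete.
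\end{theorem}
\begin{proof}
For explicit models, check asymmetry and try all sets $D$ of Lemma~\ref{lem:log}.
For succinct models with states in $\{0,1\}^m$, these sets have at most $2m+2$ elements.
Given $D$ and $s$, we can test in polynomial time whether $s$ lies in $\St(X_D)$ and beats $D$.
Asymmetry is a $\cc{coNP}$ condition, so the problem is in $\Pi^p_2$.

For hardness, consider $\forall\vec x\,\exists\vec y\,\theta$ with at least two variables in $\vec x$.
Let $U$ be the set of literals over $\vec x$.
The states are the pairs $(A,\beta)$ of a set $A\subseteq U$ and an assignment $\beta$ to $\vec y$.
We omit a pair if $A$ is a complete consistent assignment to $\vec x$ and $\theta(A,\beta)$ is false.
The state $(A,\beta)$ has set $A$.
Put $(A,\beta)\R(A',\beta')$ if $A'\subsetneq A$, or if $A'=A$ and $\beta$ precedes $\beta'$ lexicographically.
This relation is asymmetric, and circuits for the model can be built in polynomial time.

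If the formula is true, every $X\subseteq U$ is won by the state $(X,\beta)$ with the least $\beta$.
Suppose it is false, as witnessed by the assignment $A$.
Each $A\setminus\{\lambda\}$ with $\lambda\in A$ is the set of a state.
The set of a winner of $A$ would have to include all of these, and would thus equal $A$.
There is no such state.
\end{proof}

In particular, $\pr{Strong}(\Lg)$ is not $\cc{coNP}$-hard unless all of $\cc{NP}$ is decidable in quasi-polynomial time.
A constant bound on $|D|$ in Lemma~\ref{lem:log} would give polynomial time, but no constant suffices.

\begin{proposition}\label{prop:noconst}
For every $k\ge1$ there is a set model with an asymmetric relation that is not strong, although $X_D$ has a winner whenever $|D|\le k$.
\end{proposition}
\begin{proof}
Erd\H{o}s~\cite{Erd} showed that there is a finite tournament in which, for any $k$ vertices, some further vertex has an edge to all of them.
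Let $U$ be its vertex set, ordered linearly by $<$, and let $\Out(u)=\{v\mid u\to v\}$.
For $X\subsetneq U$, call $u\notin X$ \emph{free for $X$} if $X$ contains all $v\in\Out(u)$ with $v>u$.
The largest vertex outside $X$ is free.
Put $f(X)=X\cap\Out(u)$, where $u$ is the least vertex free for $X$.

We claim that $f(X)\subseteq Y\subseteq X$ implies $f(Y)=f(X)$.
The vertex $u$ is free for $Y$.
Let $v<u$ with $v\notin Y$.
If $v\notin X$, then $v$ is not free for $X$, and hence not for $Y$.
If $v\in X$, then $v\notin\Out(u)$, so $v\to u$, and $u\notin Y$ shows that $v$ is not free for $Y$.
Thus $f(Y)=Y\cap\Out(u)=f(X)$.

The states are the values of $f$, each with itself as its set.
Put $B\R A$ if $A\ne B$, $A\cup B\ne U$ and $f(A\cup B)=B$.
This relation is asymmetric, and by the claim $f(X)$ wins each $X\subsetneq U$.
Every state is contained in some $\Out(u)$, so the union of at most $k$ states is never $U$.

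Finally, suppose that $B$ wins $U$.
For every $h\notin B$, it also wins $U\setminus\{h\}$, so $B=f(U\setminus\{h\})=\Out(h)$.
Choose $u$ with $B\subseteq\Out(u)$, and $h$ with $h\to u$.
Then $h\notin B$, so $u\in\Out(h)=B\subseteq\Out(u)$, which is impossible.
\end{proof}

\section{Complexity of Recognising Preferential Entailments}

We turn to the question of whether a cumulative model can be replaced by a preferential one.

\problemdef{$\pr{Pref}(\Lg)$}{An explicit cumulative model $\M$ for $\Lg$}{Is $\nm_\M$ preferential}

The problem $\pr{Loop}(\Lg)$ has the same input and asks whether $\nm_\M$ satisfies (Loop).
By Theorem~\ref{thm:cuml}, the results below hold whether cumulativity is promised or has to be checked.

\begin{theorem}\label{thm:pdl}
For $\Lg\in\{\PDL,\CPL\}$, the problem $\pr{Pref}(\Lg)$ is $\cc{coNP}$-complete, and $\pr{SuccPref}(\Lg)$ is $\cc{coNEXP}$-complete.
\end{theorem}
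\begin{proof}
By Proposition~\ref{prop:char}, a negative answer is certified by contexts $X^\circ,Y^\circ$ that falsify ($\cup$).

For hardness, let $F$, $\Lit$ and $U=\Lit\cup\{z\}$ be as in Theorem~\ref{thm:cuml}.
Take a state with set $\{\lambda\}$ for each literal $\lambda$, one with set $\{x,\neg x,z\}$ for each variable $x$, and one with set $\{z\}$ for each clause $c$.
The only pairs in $R$ are $(\lambda,c)$ with $\lambda$ occurring in $c$.
This is a strict partial order, so the model is cumulative.

If $X\cap\Lit$ is consistent and meets every clause, then $C(X)=X\setminus\{z\}$.
Otherwise $C(X)=X$.
For unsatisfiable $F$, the operator $C$ is thus the identity, and ($\cup$) holds.
If an assignment $A\subseteq\Lit$ satisfies $F$, then $z$ lies in $C(U)$, but neither in $C(A\cup\{z\})$ nor in $C(\Lit)$.
So ($\cup$) fails.
The same construction applies to \pr{Succinct 3Sat}.
\end{proof}

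\para{Propositional Logic with Team Semantics.}
In $\TPL$, a team can lie in $X\cup Y$ without lying in $X$ or in $Y$.
This is why (Loop) replaces ($\cup$) in Proposition~\ref{prop:char}, and it raises the complexity.

\begin{theorem}\label{thm:main}
$\pr{Pref}(\TPL)$ and $\pr{Loop}(\Lg)$ are $\cc{PSPACE}$-complete, and their succinct versions are $\cc{EXPSPACE}$-complete.
For $\TPL$, this holds even if $R$ is asymmetric and every label is one team of at most two valuations.
\end{theorem}

The bound of two valuations is optimal.
If a cumulative $\TPL$-model has $|a_s|\le1$ for all $s$, then $\St(X\cup Y)=\St(X)\cup\St(Y)$, so ($\cup$) holds.
The $\CPL$ case of Proposition~\ref{prop:char} then gives an equivalent preferential model whose teams are singletons.

To prove the theorem, we let chains of entailments simulate a machine.
There are two difficulties.
The model must be smooth on all contexts, including those that encode no configuration.
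Moreover, a step $X\leadsto Y$ may add arbitrary valuations, and these must not create spurious cycles.

\begin{definition}
A \emph{machine} has finite non-empty sets $P$ of locations, $I$ of cells and $\Gamma$ of symbols, and a set $\Delta$ of instructions.
An instruction is a tuple $(p,i,\sigma,\tau,p')\in P\times I\times\Gamma\times\Gamma\times P$ with $p\ne p'$ and $\sigma\ne\tau$.
A configuration is a pair $(p,w)$ with $p\in P$ and $w\colon I\to\Gamma$.
The instruction leads from $(p,w)$ with $w(i)=\sigma$ to $(p',w[i\mapsto\tau])$.
A \emph{run} is a sequence of such steps from an arbitrary configuration.
It is \emph{closed} if it has at least one step and ends in the configuration where it began.
\end{definition}

\begin{lemma}\label{lem:sim}
For every machine there is a cumulative set model of width at most two, with an asymmetric relation, $|U|=3|\Delta|+|I||\Gamma|$ and $O(|U|^2)$ states, such that:
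\begin{enumerate}
\item A run of $m\ge1$ steps yields a strict chain of length $3m-1$, and a closed run yields a violation.
\item A violation of length $k$ yields a closed run of at most $k/3$ steps.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.}
The \emph{control graph} has vertices $\delta^0,\delta^1,\delta^2$ for each instruction $\delta$.
They stand for reading, erasing and writing.
Its edges are $\delta^0\to\delta^1\to\delta^2$, and $\delta^2\to\varepsilon^0$ whenever $\varepsilon$ starts in the location where $\delta$ ends.
Each edge raises the superscript by one modulo three, so there are no loops and no opposite edges.
Three pairwise adjacent vertices would have to be $\delta^0,\delta^1,\delta^2$ with $\delta^2\to\delta^0$, which $p\ne p'$ excludes.

Let $U$ consist of these vertices and the pairs in $I\times\Gamma$.
There are three kinds of states.
\begin{itemize}
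\item Each pair $(i,\sigma)$ is a \emph{cell state}, with set $\{(i,\sigma)\}$.
\item Each vertex is a \emph{control state}. For $\delta=(p,i,\sigma,\tau,p')$, the sets are
\[a_{\delta^0}=\{\delta^0,(i,\sigma)\},\qquad a_{\delta^1}=\{\delta^1\},\qquad a_{\delta^2}=\{\delta^2,(i,\tau)\}.\]
We say that $\delta^1$ \emph{erases} $(i,\sigma)$. The states $\delta^0$ and $\delta^2$ erase nothing.
\item There is an \emph{error state} with set $\{(i,\sigma),(i,\tau)\}$ for each cell $i$ and all distinct symbols $\sigma,\tau$, and one with set $\{q,q'\}$ for all distinct non-adjacent vertices $q,q'$.
\end{itemize}
Every error state is a predecessor of every non-error state.
In addition, $q'\R q$ for each edge $q\to q'$, and $\delta^1\R(i,\sigma)$ if $\delta^1$ erases $(i,\sigma)$.
There are no other pairs, so $R$ is asymmetric.

\emph{Smoothness.}
If $\St(X)$ contains error states, then these are exactly its minimal states, and $\St(X)$ is smooth.
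Otherwise call $X$ \emph{clean}.
A clean $X$ contains at most one pair for each cell, and its vertices are pairwise adjacent.
So $\St(X)$ contains at most two control states.
If it contains one, let $q(X)$ be that state.
If it contains two, they form an edge $q\to q'$, and we put $q(X)=q'$.
In both cases $q(X)$ is minimal, and it is a predecessor of the other control state, if there is one.

Suppose that a cell state $(i,\sigma)\in X$ is not minimal.
Then some $\delta^1\in\St(X)$ erases it, where $\delta$ writes a symbol $\tau\ne\sigma$ to cell $i$.
As $X$ is clean, $(i,\tau)\notin X$, and so $\delta^2\notin\St(X)$.
The only edge leaving $\delta^1$ goes to $\delta^2$, hence $\delta^1=q(X)$, which is minimal.
This proves that the model is cumulative.
It also shows that, for clean $X$,
\begin{equation}\label{eq:mu}
\mu(X)=\{q(X)\}\cup\{(i,\sigma)\in X\mid q(X)\text{ does not erase }(i,\sigma)\}.
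\end{equation}
If $q(X)$ is undefined, then $\mu(X)$ consists of all cell states in $X$.

\emph{From runs to chains.}
Consider a run in which $\delta_n$ leads from $(p_n,w_n)$ to $(p_{n+1},w_{n+1})$.
Identify each $w_n$ with its graph in $I\times\Gamma$.
The following contexts are clean, and~\eqref{eq:mu} gives their values under $C$:
\begin{align*}
X_{3n}&=w_n\cup\{\delta_{n-1}^2,\delta_n^0\},& C(X_{3n})&=w_n\cup\{\delta_n^0\},\\
X_{3n+1}&=w_n\cup\{\delta_n^0,\delta_n^1\},& C(X_{3n+1})&=(w_n\cap w_{n+1})\cup\{\delta_n^1\},\\
X_{3n+2}&=w_{n+1}\cup\{\delta_n^1,\delta_n^2\},& C(X_{3n+2})&=w_{n+1}\cup\{\delta_n^2\}.
\end{align*}
For a closed run we read the indices cyclically, and otherwise we omit $\delta_{-1}^2$.
Each value is contained in the next context and differs from the next value.
This proves item 1.

\emph{From violations to runs.}
Extend a violation of length $k$ to a $k$-periodic sequence $(X_j)_{j\in\mathbb Z}$ of subsets of $U$.
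For all $j$, we have
\begin{equation}\label{eq:keep}
\mu(X_j)\subseteq\St(X_{j+1}).
\end{equation}
An error state is minimal whenever it is present.
By~\eqref{eq:keep} and periodicity, all $\St(X_j)$ therefore contain the same error states.
If there were any, then $\mu$, and hence $C$, would be constant on the cycle.
So all $X_j$ are clean.

By~\eqref{eq:keep}, the state $q_j=q(X_j)$ is defined for all $j$ or for none.
If it is never defined, or if it is constant, then~\eqref{eq:mu} and~\eqref{eq:keep} give $\mu(X_j)\subseteq\mu(X_{j+1})$ for all $j$.
Again $C$ would be constant.
Hence $q_j$ is defined and not constant.

Since $q_j\in\St(X_{j+1})$, either $q_{j+1}=q_j$ or $q_j\to q_{j+1}$.
After consecutive repetitions are deleted, one period of $(q_j)$ is thus a closed walk in the control graph.
Up to rotation, it has the form
\[\delta_0^0,\ \delta_0^1,\ \delta_0^2,\ \dots,\ \delta_{m-1}^0,\ \delta_{m-1}^1,\ \delta_{m-1}^2\qquad\text{with }1\le m\le k/3.\]
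Extend $(\delta_n)$ periodically to $n\in\mathbb Z$.
Each $\delta_n$ starts in the location $p_n$ where $\delta_{n-1}$ ends.

Suppose that $\delta_n$ writes $\tau$ to cell $i$, and let $\delta_{n'}$ be the next instruction acting on $i$.
We claim that the symbol $\sigma$ read by $\delta_{n'}$ is $\tau$.
Choose times $j<j'$ at which the walk is at these occurrences of $\delta_n^2$ and $\delta_{n'}^0$.
The sets of these two states show that $(i,\tau)\in X_j$ and $(i,\sigma)\in X_{j'}$.
None of $q_j,\dots,q_{j'}$ erases a pair for cell $i$.
So~\eqref{eq:mu} and~\eqref{eq:keep} give $(i,\tau)\in X_{j'}$.
As $X_{j'}$ is clean, $\sigma=\tau$.

Let $w_n(i)$ be the symbol last written to $i$ before $\delta_n$, or a fixed symbol if no instruction of the walk acts on $i$.
By the claim, $\delta_n$ leads from $(p_n,w_n)$ to $(p_{n+1},w_{n+1})$.
These configurations have period $m$, which proves item 2.
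\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:char}, it suffices to treat $\pr{Loop}(\Lg)$.
A violation can be guessed one context at a time.
We store only the first context, the current one, and a bit recording whether $C$ has changed.
By Savitch's theorem, the problem is in $\cc{PSPACE}$, and its succinct version is therefore in $\cc{EXPSPACE}$.

For hardness, fix a deterministic one-tape Turing machine that halts on all inputs.
On input $x$, it stays within $K\ge\max(2,|x|)$ cells, where $K$ is a polynomial in $|x|$ for the explicit problem, and $2$ to the power of a polynomial for the succinct one.
We assume that it halts on the first cell and then repeats its configuration.
Write its configurations as words in $\Sigma^K$, with the state attached to the scanned letter, and let $u_x$ be the initial one.

There is a fixed local rule $f\colon\Sigma^3\to\Sigma$ such that the next configuration is given by $G(u)_i=f(u_{i-1},u_i,u_{i+1})$, with blanks for $u_0$ and $u_{K+1}$.
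This defines $G$ on all of $\Sigma^K$.
Put $B=|\Sigma|^K-1$.
Then $x$ is accepted if and only if the first letter of $G^B(u_x)$ carries the accepting state.

We build a machine with cells $1,\dots,K$.
Each cell holds a letter of $\Sigma$, a digit in base $|\Sigma|$, and a bit.
The cells thus encode a word $u\in\Sigma^K$ and a counter $c\le B$, least significant digit first.
Every instruction flips the bit, which ensures $\sigma\ne\tau$.
The locations are $p_0$ and pairs $(i,h)$, where $2\le i\le K$ and $h$ is a memory of constant size.
Instructions at $p_0$ act on cell $1$, and those at $(i,h)$ act on cell $i$.
After acting on cell $i$, the machine moves to a location $(i+1,h')$, or to $p_0$ if $i=K$.

A \emph{sweep} from $p_0$ back to $p_0$ has one of two modes, which its first instruction chooses and stores in $h$.
\begin{itemize}
\item A \emph{tick} changes $(u,c)$ to $(G(u),c+1)$, provided that $c<B$.
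For $i\ge2$, the memory holds the carry, the old letter $u_{i-1}$, and a guess of $u_i$ made in the previous step.
Instructions exist only for a correct guess.
An instruction for cell $i$ guesses $u_{i+1}$, taking the blank if $i=K$, writes $f(u_{i-1},u_i,u_{i+1})$, and updates the digit.
For $i=K$, instructions exist only if no carry remains.
\item A \emph{reset} changes $(u,B)$ to $(u_x,0)$, provided that $u_1$ is accepting.
Its instructions exist only for maximal digits and, on cell $1$, only for accepting letters.
\end{itemize}

Up to rotation, a closed run consists of complete sweeps.
Ticks increase the counter, so one of the sweeps is a reset.
Between it and the cyclically next reset there are exactly $B$ ticks, starting from $(u_x,0)$.
Hence $x$ is accepted.
Conversely, if $x$ is accepted, then $B$ ticks and a reset can be repeated forever.
There are finitely many configurations, so a closed run exists.

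By Lemma~\ref{lem:sim}, the associated model satisfies (Loop) if and only if $x$ is rejected.
For polynomial $K$, we can write down this model in polynomial time.
For exponential $K$, instructions, elements of $U$ and states are strings of polynomial length.
Given $x$, we can recognise the states, list their labels and decide $R$ in polynomial time, so the circuits of Definition~\ref{def:succ} can be built in polynomial time.
Since $\cc{PSPACE}$ and $\cc{EXPSPACE}$ are closed under complement, both lower bounds follow.
\end{proof}

\para{The Size of Preferential Models.}
The simulation also separates cumulative from preferential models without any complexity assumption.

\begin{theorem}\label{thm:size}
For every $n\ge2$ there are cumulative $\TPL$-models $\M_n$ and $\M_n'$ with $O(n^2)$ states and $O(n)$ listed valuations, in which every label is one team of at most two valuations, such that:
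\begin{enumerate}
\item The entailment relation of $\M_n$ is preferential, but every equivalent ordered model, and so every equivalent preferential model, has at least $2^n$ states.
\item The entailment relation of $\M_n'$ is not preferential, but it satisfies all instances of \textup{(Loop)} with at most $2^n$ premises.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a machine with $n$ cells, each holding a binary digit and a bit that is flipped on every visit.
As above, each sweep adds one to the counter.
This needs $O(n)$ instructions.
We apply Lemma~\ref{lem:sim} to two variants.

For $\M_n$, a sweep that overflows cannot be completed.
There is no closed run, so the entailment relation is preferential by Lemma~\ref{lem:sim} and Proposition~\ref{prop:char}.
There is a run of $n(2^n-1)$ steps, and hence a strict chain of length at least $2^n$.
Equivalent models have the same strict chains, so Lemma~\ref{lem:chain} gives the lower bound.

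For $\M_n'$, addition is modulo $2^n$.
Closed runs now exist, and each contains at least $2^n$ sweeps.
So violations exist, and each has length at least $3n2^n$.
\end{proof}

With $r$ listed valuations, the construction in item 1 of Proposition~\ref{prop:char} uses at most $2^r$ states.
As a function of $r$, the lower bound on the number of states is thus optimal up to a constant factor in the exponent.

\section{Conclusion}

We classified the complexity of deciding whether a model is cumulative and whether its entailment relation is preferential.
For $\TPL$, single entailments from an explicit model are decidable in polynomial time~\cite{SKM}.
Yet deciding whether a preferential model gives the same entailments is $\cc{PSPACE}$-complete, and such a model may need exponentially many states in the number of valuations.
The results also apply to KLM's classical setting.
There, checking (Loop) on an explicit cumulative model is $\cc{PSPACE}$-complete, while checking the stronger System~P, which characterises the preferential relations~\cite{KLM}, is $\cc{coNP}$-complete.

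One entry of Table~\ref{tab} lacks a matching lower bound: we do not know whether $\pr{Strong}(\Lg)$ is in $\cc P$.
By Proposition~\ref{prop:noconst}, a polynomial-time algorithm cannot be obtained by testing only the contexts generated by a bounded number of states.

\begin{thebibliography}{10}

\bibitem{Erd}
P.~Erd\H{o}s.
On a problem in graph theory.
\emph{The Mathematical Gazette} 47 (1963), 220--223.

\bibitem{GT}
B.~G\"artner and A.~Thomas.
The complexity of recognizing unique sink orientations.
In \emph{STACS 2015}, LIPIcs 30, 341--353.

\bibitem{GLTW}
J.~Goldsmith, J.~Lang, M.~Truszczy\'nski and N.~Wilson.
The computational complexity of dominance and consistency in CP-nets.
\emph{Journal of Artificial Intelligence Research} 33 (2008), 403--432.

\bibitem{KMS}
J.~Kontinen, A.~Meier and K.~Sauerwald.
Representation theorems for cumulative propositional dependence logics.
arXiv:2602.21360, 2026.

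\bibitem{KLM}
S.~Kraus, D.~Lehmann and M.~Magidor.
Nonmonotonic reasoning, preferential models and cumulative logics.
\emph{Artificial Intelligence} 44 (1990), 167--207.

\bibitem{MV}
N.~Megiddo and U.~Vishkin.
On finding a minimum dominating set in a tournament.
\emph{Theoretical Computer Science} 61 (1988), 307--316.

\bibitem{Pap}
C.~H.~Papadimitriou.
\emph{Computational Complexity}.
Addison-Wesley, 1994.

\bibitem{SKM}
K.~Sauerwald, J.~Kontinen and A.~Meier.
On the complexity of entailment for cumulative propositional dependence logics.
\emph{International Workshop on Logic and Computational Complexity}, 2026.

\bibitem{SMK}
K.~Sauerwald, A.~Meier and J.~Kontinen.
On the complexity and properties of preferential propositional dependence logic.
In \emph{KR 2025}, 523--533. arXiv:2505.08522.

\bibitem{YV}
F.~Yang and J.~V\"a\"an\"anen.
Propositional logics of dependence.
\emph{Annals of Pure and Applied Logic} 167 (2016), 557--589.

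\end{thebibliography}
\end{document}
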